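\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\x{{\bf x}}\def\y{{\bf y}}\def\z{{\bf z}}\def\bu{{\bf u}}\def\e{{\bf e}}
\def\mE{{\mathbb E}}\def\cE{{\mathcal E}}\def\cP{{\mathcal P}}
\def\cR{{\mathcal R}}\def\cF{{\mathcal F}}\def\cD{{\mathcal D}}
\def\sh{{\mathsf h}}\def\st{{\mathsf t}}
\def\OPT{{\rm OPT}}\def\ALG{{\rm ALG}}\def\Cov{{\rm Cov}}
\def\la{\langle}\def\ra{\rangle}

\title{A computational phase transition in the negative Hopfield model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\centerline{\bf Abstract}\vspace{.1in}

We study the negative Hopfield model, the minimization of $\|G\x\|_2$ over $\x\in\{\pm1\}^n$ for an $\alpha n\times n$ Gaussian matrix $G$, and prove that its algorithmic behavior changes with the load $\alpha$. For $\alpha\le1.4$, no Lipschitz algorithm approaches the ground state energy. For $\alpha\ge200$, message passing comes within any factor $1+\epsilon$ of it in $O(n^2)$ operations. The proof goes through the dual of fully lifted random duality theory (fl RDT). The supremum of this dual over \emph{ordered} lifting parameters is the ground state energy, and its supremum over \emph{arbitrary} parameters is the threshold of Lipschitz algorithms. We show that the two suprema differ in the first range and agree in the second. In the square case, the value $0.3279$ previously obtained by lifting comes from unordered parameters. It is therefore a barrier for algorithms, while the ground state energy is below $0.3272$.

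\vspace{.2in}\noindent{\bf Index Terms: Hopfield models; Fully lifted random duality theory; Computational gaps.}

\section{Introduction}

A basic question about a random optimization problem is whether its near optimal solutions can be found efficiently. For the Sherrington-Kirkpatrick (SK) model they can. The algorithms of \cite{Mon,EMS} succeed under full replica symmetry breaking, and this hypothesis was proved in \cite{Lop,Chen}. For pure $p$-spin models with even $p\ge4$, Lipschitz algorithms fail \cite{HS}. In this paper both outcomes are shown to occur within one quadratic model.

Let $G$ be an $m\times n$ matrix of i.i.d. standard normals, with $m=\lfloor\alpha n\rfloor$ and $\alpha>0$ fixed. The square-root energy and the ground state energy of the negative Hopfield model are
\begin{equation}
\cE(\x)=\frac{\|G\x\|_2}{n},\qquad \OPT(\alpha)=\lim_{n\to\infty}\min_{\x\in\{\pm1\}^n}\cE(\x).
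\end{equation}
The free energy at inverse temperature $\kappa$ is
\begin{equation}\label{eq:f}
f(\kappa)=-\lim_{n\to\infty}\frac1{\kappa n}\log\Big(2^{-n}\sum_{\x}e^{-\kappa n\cE(\x)^2/2}\Big)=\frac12\OPT^2+O(1/\kappa).
\end{equation}
These limits exist and are deterministic \cite{OAI}. Computing $\OPT$ is also the average case of $\ell_2$ vector balancing.

A \emph{stable algorithm} is a sequence of maps $G\mapsto\x\in[-1,1]^n$, possibly using an independent random seed, that are $L_n$-Lipschitz from the Frobenius to the Euclidean norm with $L_n=o(\sqrt n)$. Gradient methods and approximate message passing (AMP), run for a bounded number of steps, have $L_n=O(1)$ on the overwhelmingly likely set $\|G\|_{op}=O(\sqrt n)$. Call a level $E$ \emph{reachable} if, for every $\epsilon>0$, some stable algorithm satisfies
\begin{equation}\label{eq:reach}
\|\x\|_2^2\ge(1-\epsilon)n\quad\mbox{and}\quad\cE(\x)\le E+\epsilon
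\end{equation}
with probability not tending to zero. Let $\ALG(\alpha)$ be the infimum of the reachable levels. Rounding such an $\x$ to its signs changes $\cE$ by $O(\sqrt\epsilon)$, so $\ALG\ge\OPT$.

The model was analyzed by the replica method in \cite{Nok,CDL}, where the glass transition is predicted to change its type as $\alpha$ varies. Stojnic \cite{Sto} evaluated the fl RDT dual and reported $0.3279$ as the ground state energy at $\alpha=1$. He also observed that the lifting behaves differently at $\alpha=1$ and $\alpha=3.5$. He later gave a practical algorithm reaching about $0.33$ \cite{StoClup}, and proposed that unordered lifting parameters describe algorithmic thresholds (see \cite{StoPar}). On the rigorous side, the free energy is now known for both signs of the model \cite{OAI}; see also \cite{CCM,ABCHIM} for the positive sign. Huang, Sellke, and Sun \cite{HSS} describe the threshold of Lipschitz algorithms for perceptron-type objectives by stochastic control, and Parisi-type duals for AMP in spherical problems appear in \cite{MZ}. Overlap gap obstructions for vector balancing are known for small aspect ratios \cite{GKPX,BRVV}. To our knowledge, it was not known whether $\ALG=\OPT$ in the square case, or whether equality holds at any $\alpha$.

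Our main result, Theorems \ref{thm:gap} and \ref{thm:nogap}, answers both questions:
\begin{equation}
\boxed{\ \ALG(\alpha)>\OPT(\alpha)\ \mbox{ for }0<\alpha\le1.4,\qquad \ALG(\alpha)=\OPT(\alpha)\ \mbox{ for }\alpha\ge200.\ }
\end{equation}
Section \ref{sec:conn} expresses both quantities through one lifted dual, which also confirms the proposal of \cite{StoPar} for this model. Section \ref{sec:eval} compares them. Besides classical tools, we use two recent results, from \cite{OAI} and \cite{CIM}. Both are stated in Section \ref{sec:opt}.

\section{Connecting ground states, algorithms, and fl RDT}\label{sec:conn}

Integrals without limits are over $[0,1]$, and dots denote time derivatives. A \emph{profile} is a bounded measurable $c:[0,1]\to[0,\infty)$. It is \emph{ordered} if it is nondecreasing. Set $\varphi^{bin}(c)=\Phi(0,0)$, where
\begin{equation}\label{eq:pde}
\partial_t\Phi+\tfrac12\big(\Phi_{xx}+c(t)\Phi_x^2\big)=0,\qquad\Phi(1,x)=|x|.
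\end{equation}
Let $A$ be the unique positive function with $\dot A=c$ and $\int\alpha A^{-2}=1$, and set
\begin{equation}
p(t)=\int_0^t\frac{\alpha}{A^2},\qquad\varphi^{sph}(c)=\int\Big(\frac\alpha A+\frac{cp}2\Big),\qquad\psi(c)=\varphi^{sph}(c)-\varphi^{bin}(c).
\end{equation}
This is the dual of \cite{Sto}. In the notation there, take $c={\bf c}_k$ on $[{\bf q}_k,{\bf q}_{k-1})$. Then $\varphi^{bin}(c)$ is the nested binary expectation. The stationarity equations in ${\bf p}$ and $\gamma_{sq}$ are solved by ${\bf p}_k=p({\bf q}_k)$ and $2\gamma_{sq}=\alpha/A(1)$, and substituting these gives $\bar\psi_{rd}=\psi(c)$. Ordered profiles correspond to ${\bf c}_2\ge{\bf c}_3\ge\cdots$.

\begin{theorem}\label{thm:dual}
For every $\alpha>0$,
\[
\OPT=\psi^\uparrow\triangleq\sup_{c\ \mathrm{ordered}}\psi(c),\qquad\ALG=\psi^*\triangleq\sup_c\psi(c).
\]
For every $\epsilon>0$, an AMP algorithm with a bounded number of iterations satisfies (\ref{eq:reach}) at $E=\psi^*$ with probability tending to one.
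\end{theorem}

The proof occupies the rest of this section.

\subsection{Helpful relations}

The union bound and the chi-square lower tail give, for $\upsilon\in(0,1)$,
\begin{equation}\label{eq:first}
\tfrac\alpha2(\upsilon-1-\log\upsilon)>\log2\quad\Longrightarrow\quad\OPT^2>\alpha\upsilon.
\end{equation}
In particular $\OPT>0$.

Let $\tilde p$ be absolutely continuous and nondecreasing from $0$ to $1$. Since $\int c\tilde p=A(1)-\int A\dot{\tilde p}$ and $2(\alpha\dot{\tilde p})^{1/2}\le\alpha/A+A\dot{\tilde p}$,
\begin{equation}\label{eq:sph}
\varphi^{sph}(c)=\max_{\tilde p}\int\Big(\sqrt{\alpha\dot{\tilde p}}+\frac{c\tilde p}2\Big),\quad\mbox{attained at }\tilde p=p.
\end{equation}

For the binary part, call a \emph{spin} any random variable $\sigma\in[-1,1]$ on a space with a filtration $(\cF_s)_{s\le1}$ and an $\cF_s$-Brownian motion $B$. Define $w_\sigma$ and $\Gamma_\sigma$ by
\[
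\mE\Big[\sigma\int a\,dB\Big]=\int aw_\sigma\quad(a\in L^2),\qquad\Gamma_\sigma(s)=\mE\big[\mE[\sigma|\cF_s]^2\big].
\]
Bessel's inequality gives $\int_0^sw_\sigma^2\le\Gamma_\sigma(s)\le1-\int_s^1w_\sigma^2$. For bounded $a,\gamma\ge0$, set
\begin{equation}\label{eq:P}
\cP(a,\gamma)=\sup_\sigma\int\Big(aw_\sigma+\frac12\gamma a^2(\Gamma_\sigma(s)-s)\Big)ds.
\end{equation}
The control representation of (\ref{eq:pde}) \cite{AC,JT,EMS} reads $\varphi^{bin}(c)=\sup_v\mE[\,|B_1+\int cv|-\frac12\int cv^2]$, over adapted $|v|\le1$. It holds in any filtration, including that of $B$. Writing $|y|=\max_{|\sigma|\le1}\sigma y$ and maximizing first over $v$ gives
\begin{equation}\label{eq:bin}
\varphi^{bin}(c)=\sup_\sigma\Big(\mE[\sigma B_1]+\frac12\int c\,\Gamma_\sigma\Big).
\end{equation}

\begin{lemma}\label{lem:pair}
(a) If $\inf a>0$, then $\sqrt\alpha\int a-\cP(a,\gamma)\le\|a\|_2\,\psi^*$. If $\gamma$ is also nondecreasing, $\psi^*$ may be replaced by $\psi^\uparrow$.

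(b) Given a profile $c$, define $a_c(p(t))=A(t)/\sqrt\alpha$ and $\gamma_c(p(t))=c(t)$. Then $\|a_c\|_2=1$ and $\psi(c)=\sqrt\alpha\int a_c-\cP(a_c,\gamma_c)$.

(c) If a spin has $\Gamma_\sigma(s)\ge s-\epsilon$ for all $s$, then $\psi(c)\le\|(\sqrt\alpha-w_\sigma)_+\|_2+\frac\epsilon2\int c$ for every profile $c$.
\end{lemma}
\begin{proof}
Since $\cP(ka,\gamma/k)=k\cP(a,\gamma)$, assume $\|a\|_2=1$. Let $\tilde p$ be the inverse of $s\mapsto\int_0^sa^2$, and let $c=\gamma\circ\tilde p$. Changing time in (\ref{eq:bin}) gives $\cP(a,\gamma)=\varphi^{bin}(c)-\frac12\int c\tilde p$. Also $\int a=\int\dot{\tilde p}^{1/2}$. Now (a) and (b) follow from (\ref{eq:sph}). For (c), insert $\sigma$ into $\cP(a_c,\gamma_c)$ and use Cauchy-Schwarz.
\end{proof}

Taking $\sigma=1$ in (c) shows $\psi^*\le\sqrt\alpha$.

Next replace $|x|$ in (\ref{eq:pde}) by $\beta^{-1}\log\cosh\beta x$, and call the resulting functionals $\varphi_\beta^{bin}$ and $\psi_\beta$. Then $|\psi_\beta-\psi|\le\beta^{-1}\log2$. From now on $\Phi$ is this smoothed solution. We use the following standard facts \cite{AC,JT,EMS}. The function $\Phi$ is even in $x$ and $|\Phi_x|\le1$. Its $x$-derivatives are bounded and continuous, and they converge uniformly when uniformly bounded profiles converge in $L^1$. Put $M=\Phi_x$ and $C=\Phi_{xx}$, and let $dX=cM\,dt+dB$ with $X_0=0$. Functions of $(t,x)$ inside expectations are evaluated at $(t,X_t)$. Then
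\begin{equation}\label{eq:ito}
dM=C\,dB,\qquad dC=-cC^2dt+C_x\,dB,\qquad\Gamma(t)\triangleq\mE M^2,\qquad u(t)\triangleq\dot\Gamma(t)=\mE C^2,
\end{equation}
and the derivative of $\varphi^{bin}_\beta$ at $c$ in the direction $\tilde c-c$ is $\frac12\int(\tilde c-c)\Gamma$.

The ordered profiles bounded by $\beta$ form a compact subset of $L^1$, on which $\psi_\beta$ is continuous. Let $c_\beta$ be a maximizer, so that $\psi_\beta(c_\beta)\to\psi^\uparrow$ as $\beta\to\infty$. Write $c_\beta(t)=\nu([0,t])$, where $\nu$ is a measure of total mass $\beta$ on $[0,1]$.

\begin{lemma}\label{lem:max}
Let $c=c_\beta$ and $\lambda=\alpha/A(1)$. Then $1\notin{\rm supp}\,\nu$, and on ${\rm supp}\,\nu$ one has $\Gamma=p$ and $u\le\dot p$. Moreover $A(0)\ge\lambda$, $\int c(p-\Gamma)\ge0$, and
\begin{equation}\label{eq:EC}
\mE C=\frac\alpha A-\lambda+c(p-\Gamma),\qquad\psi_\beta(c)=\lambda-\frac12\int c(p-\Gamma)+O(1/\beta).
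\end{equation}
\end{lemma}
\begin{proof}
By (\ref{eq:sph}) and maximality, $\int(\tilde c-c)(p-\Gamma)\le0$ for every competitor $\tilde c$. So $\nu$ is supported on the maximizers of the $C^2$ function $D(t)=\int_t^1(p-\Gamma)$. Since $\Gamma(1)<1=p(1)$, we have $\max D>0=D(1)$. This excludes $t=1$ and gives $\int c(p-\Gamma)=\beta\max D\ge0$. At a maximizer, $\dot D=0$ and $\ddot D\le0$. This includes $t=0$, because $\Gamma(0)=p(0)=0$.

The convex function $A$ lies below its chord, so $1=\int\alpha A^{-2}\ge\alpha/(A(0)A(1))$. Thus $A(0)\ge\lambda$.

By (\ref{eq:ito}), $\mE C=\beta(1-\Gamma(1))+\int_t^1c\,d\Gamma$. Integrate $\int_t^1c\,d(\Gamma-p)$ by parts, using $\Gamma=p$ on ${\rm supp}\,\nu$. Together with $\int_t^1c\,dp=\alpha/A-\lambda$, this gives the first identity. Finally, $\Phi(1,x)=xM(1,x)+O(1/\beta)$ uniformly in $x$. Hence
\[
\varphi_\beta^{bin}(c)=\mE\Phi(1,X_1)-\frac12\int c\Gamma=\int\mE C+\frac12\int c\Gamma+O(1/\beta),
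\]
and the second identity follows from the first.
\end{proof}

\subsection{Ordered lifting and the ground state}\label{sec:opt}

For bounded nondecreasing $\sh:(0,1)\to[0,\infty)$ and any $T\ge\sup\sh$, let $\ell(\sh)=\Psi(0,0)-T/2$. Here $\Psi$ solves (\ref{eq:pde}) on $[0,T]$ with coefficient $|\{\sh\le t\}|$ and terminal condition $\log\cosh x$. For nondecreasing $\pi:(0,1)\to[0,1]$, put
\[
\Sigma(\pi)=\sup_\sh\Big(\ell(\sh)+\frac12\int\pi\sh\Big),\qquad\gamma(s)=\kappa|\{\pi\le s\}|,\qquad\chi(s)=\int_s^1\gamma.
\]
Let $\chi_*=1/(\sqrt\alpha-1)$ if $\alpha>1$, and $\chi_*=\infty$ otherwise. Let $\cR(\chi)=\alpha/(1+\chi)$ for $\chi\le\chi_*$, and $\cR(\chi)=(\sqrt\alpha-1)^2+1/\chi$ for $\chi>\chi_*$. The two cited results are as follows.
\begin{itemize}
\item[(R1)] The main theorem of \cite{OAI}, in its Gaussian-pattern case, where the edge-extended $R$-transform of $-\kappa G^TG/n$ is $-\kappa\cR(\kappa\,\cdot)$, states that
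\[
f(\kappa)=\sup_\pi\Big(\frac12\int\cR(\chi)-\frac{\Sigma(\pi)}\kappa\Big).
\]
\item[(R2)] By \cite[Propositions 2.1, 2.2, 2.5]{CIM}, $\ell$ is $L^1$-Lipschitz and concave. At a step function its gradient is $-\frac12\mE\Psi_x^2$, evaluated along the diffusion of $\Psi$ at time $\sh(\cdot)$. By approximation, this expression is a supergradient at every $\sh$.
\end{itemize}

\begin{proof}[Proof that $\OPT=\psi^\uparrow$]
For bounded $a\ge0$, take $\sh=\kappa^2\int_0^{\pi}a^2$. Integration by parts gives $\int\pi\sh=\kappa^2\|a\|_2^2-\kappa\int(\chi+s\gamma)a^2ds$. Using (\ref{eq:bin}) for $\ell(\sh)$, we obtain
\begin{equation}\label{eq:Lam}
\frac12\int\cR(\chi)-\frac{\Sigma(\pi)}\kappa\le\Lambda(a,\gamma)+O(1/\kappa),\qquad
\Lambda(a,\gamma)\triangleq\frac12\int\big(\cR(\chi)+\chi a^2\big)-\cP(a,\gamma).
\end{equation}
The error is at most $\kappa^{-1}\log2$. Up to this error, equality holds when $\sh$ attains $\Sigma(\pi)$. Since $\cR(\chi)\ge\alpha/(1+\chi)$, we also have
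\begin{equation}\label{eq:sq}
\cR(\chi)+\chi a^2\ge2\sqrt\alpha\,a-a^2,\quad\mbox{with equality if }\chi\le\chi_*\mbox{ and }a=\frac{\sqrt\alpha}{1+\chi}.
\end{equation}

\emph{Upper bound.} If $\chi(0)\le\chi_*$, take $a=\sqrt\alpha/(1+\chi)$. Lemma \ref{lem:pair}(a) gives $\Lambda\le\|a\|_2\psi^\uparrow-\frac12\|a\|_2^2\le\frac12(\psi^\uparrow)_+^2$.

Otherwise let $\chi(s_0)=\chi_*$. The previous case applies to $\tilde\gamma=\gamma1_{[s_0,1]}$, and its function $\tilde a$ equals $1/\chi_*$ on $[0,s_0]$. Take a spin $\sigma$ within $\eta$ of optimal for $\cP(\tilde a,\tilde\gamma)$, and put $\omega=\mE[\sigma B_{s_0}]/s_0$. Reflecting the increments of $B$ on $[0,s_0]$ if necessary, assume $\omega\ge0$. Resample the bridge of $B$ on $[0,s_0]$ independently, and reveal the old $\cF_{s_0}$ only at time $s_0$. The value of $\sigma$ in (\ref{eq:P}) is unchanged, and now $w_\sigma=\omega$ and $\Gamma_\sigma\ge\omega^2s$ on $[0,s_0]$.

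Choose $a=\omega/\chi$ on $[0,s_0]$ and $a=\tilde a$ afterwards. Evaluate $\Lambda(a,\gamma)$ and $\Lambda(\tilde a,\tilde\gamma)$ at the spin $\sigma$. The integrands agree after $s_0$. With $I=\int_0^{s_0}s\gamma\chi^{-2}=s_0/\chi_*-\int_0^{s_0}\chi^{-1}\ge0$, the first value minus the second is at most
\[
\frac{1-\omega^2}2\Big(\frac{s_0}{\chi_*}-I+\omega^2I\Big)-(1-\omega)\frac{s_0}{\chi_*}
=-\frac{(1-\omega)^2s_0}{2\chi_*}-\frac{(1-\omega^2)^2}2I\le0.
\]
So $\Lambda(a,\gamma)\le\frac12(\psi^\uparrow)_+^2+\eta$ in this case too. By (R1) and (\ref{eq:f}), $\OPT\le(\psi^\uparrow)_+$. As $\OPT>0$, we get $0<\OPT\le\psi^\uparrow$.

\emph{Lower bound.} Let $c=c_\beta$, $E=\psi^\uparrow$ and $\kappa=\beta/E$. Let $\st$ be the quantile function of $\nu/\beta$, and take $\pi=p\circ\st$ and $a=Ea_c$. Then $\gamma=\gamma_c/E$ and $\sh=\beta^2\st$. Lemma \ref{lem:max} gives $\pi=\Gamma\circ\st$, so $\sh$ attains $\Sigma(\pi)$ by (R2). From (R1), (\ref{eq:Lam}), (\ref{eq:sq}) and Lemma \ref{lem:pair}(b),
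\[
f(\kappa)\ge E\psi(c_\beta)-\tfrac12E^2-O(1/\beta).
\]
Letting $\beta\to\infty$ gives $\OPT\ge E$.
\end{proof}

\subsection{Unordered lifting and algorithms}

The algorithm is an incremental AMP of the kind introduced in \cite{Mon,EMS}. The converse adapts the branching and uniform concentration ideas of \cite{HS,HS2,HSS}.

\begin{proof}[Proof that $\ALG\le\psi^*$]
Consider spins that are functions of $B$ and of a Gaussian seed known at time $0$. Their pairs $(w_\sigma,\Gamma_\sigma)$ form a convex set, since the seed can be used to mix. Fix $R>0$. The set of $(a,g)$ with $a\ge0$, $\|a\|_2\le1$ and $0\le g\le R$ is convex and weakly compact. The minimax theorem gives
\[
\inf_\sigma\Big(\|(\sqrt\alpha-w_\sigma)_+\|_2+R\|(s-\Gamma_\sigma)_+\|_1\Big)=\max_{a,g}\inf_\sigma\int\big(a(\sqrt\alpha-w_\sigma)+g(s-\Gamma_\sigma)\big)\le\psi^*.
\]
For the inequality, approximate $a$ in $L^2$ by functions bounded away from $0$ and $\infty$, and apply Lemma \ref{lem:pair}(a) with $\gamma=2g/a^2$. Take $R$ large and recall that $\Gamma_\sigma$ is nondecreasing. For any $\eta>0$ we get a spin with
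\[
\|(\sqrt\alpha-w_\sigma)_+\|_2<\psi^*+\eta,\qquad\sup_s\,(s-\Gamma_\sigma(s))<\eta.
\]
By $L^2$ approximation, we may take $\sigma$ to be a Lipschitz function of the seed and of $Z_k=\sqrt K(B_{k/K}-B_{(k-1)/K})$, $k\le K$, with $K\ge1/\eta$.

Put $\omega_k=\mE[\sigma Z_k]$. By Jensen's inequality, $\sum_k(\sqrt{\alpha/K}-\omega_k)_+^2\le(\psi^*+\eta)^2$. Replace the argument $Z_k$ of $\sigma$ by $\theta_kZ_k+(1-\theta_k^2)^{1/2}\xi_k$, with new normal seeds $\xi_k$ and $\theta_k\in[0,1]$. This multiplies $\omega_k$ by $\theta_k$ and does not decrease any $\Gamma_\sigma(l/K)$. So we may assume $0\le\omega_k\le\sqrt{\alpha/K}$.

Let $k_0=\lceil\eta K\rceil+1$ and $b_k=K^{-1/2}1_{k>k_0}$. We construct orthonormal Lipschitz functions $U_k$ of the seeds and $Z_1,\dots,Z_{k-1}$ such that $\mE[\sigma U_k]=b_k$. For $k\le k_0$, let $U_k$ be a fresh normal seed. For $k>k_0$, set
\[
r_k=\mE[\sigma\,|\,\mbox{seeds},Z_1,\dots,Z_{k-1}]-\sum_{l<k}b_lU_l.
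\]
It is orthogonal to the earlier $U_l$, and $\mE[\sigma r_k]=\mE r_k^2\ge k_0/K-\eta\ge b_k^2$. Let $U_k$ be $b_kr_k/\mE r_k^2$ plus the multiple of a fresh normal seed that makes $\mE U_k^2=1$. Finally put $U_{K+1}=\sigma$.

Apply these functions coordinatewise, with i.i.d. seeds, in the iteration
\[
\bu^k=U_k(\z^1,\dots,\z^{k-1}),\qquad
\y^k=\frac{G\bu^k}{\sqrt n}+\sum_{l<k}\frac{\mE[U_kZ_l]}{\sqrt\alpha}\,\y^l,\qquad
\z^k=-\frac{G^T\y^k}{\sqrt{\alpha n}}+\sqrt\alpha\,\bu^k.
\]
AMP state evolution \cite{JM} says that the empirical laws of the coordinates converge in probability, with second moments. The $\z^k$ converge to i.i.d. standard normals independent of the seeds. The $\y^k$ converge to centered normals with covariances $\mE[U_kU_l]$. Thus the output $\x=\bu^{K+1}$ satisfies $\|\x\|_2^2/n\to\mE\sigma^2>1-\eta$ and
\[
\cE(\x)^2\to\alpha\Big(\mE\sigma^2-\sum_kb_k^2\Big)+\sum_k(\sqrt\alpha\,b_k-\omega_k)^2\le(\psi^*+\eta)^2+6\alpha\eta.
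\]
For seeds of norm $O(\sqrt n)$, the output is $O(1)$-Lipschitz on the convex set $\|G\|_{op}\le(2+\sqrt\alpha)\sqrt n$. Projecting $G$ onto this set, and returning $0$ for larger seeds, gives a stable algorithm with the same output with high probability.
\end{proof}

\begin{proof}[Proof that $\ALG\ge\psi^*$]
Suppose that a stable algorithm satisfies (\ref{eq:reach}) with probability bounded below along a subsequence. We may fix its seed. Let $G(\tau)$ be a matrix Brownian motion with $G(1)=G$, and let $K=\lceil1/\epsilon\rceil$. For $0=\tau_0\le\dots\le\tau_K=1$, put
\[
G_j=G(\tau_j),\qquad\x_j=\mE[\x|G_j],\qquad s_j=\frac{\mE\|\x_j\|_2^2}n,\qquad v_j=\frac{\mE\|G_j\x_j\|_2^2}{n^2}.
\]
By continuity, choose the $\tau_j$ so that $s_j-s_{j-1}\le\epsilon$. Each $\x_j$ is $L_n$-Lipschitz in $G_j$. By the Poincar\'e inequality, $\|\x_j\|_2/\sqrt n$ and $\|G_j\x_j\|_2/n$ have vanishing variance.

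Pick a coordinate $i$ uniformly at random. Given $i$ and the past up to step $j-1$, let $Z_j$ be a standard normal coupled monotonically with $(\x_j-\x_{j-1})_i$, using fresh randomness at atoms. Put $\omega_j=\mE[(\x_j-\x_{j-1})_iZ_j]$, so that $\omega_j\ge0$ and $\omega_j^2\le s_j-s_{j-1}$. Pass to a subsequence on which $\tau_j,s_j,v_j,\omega_j$ converge. We use the same symbols for the limits. Then $s_K\ge1-\epsilon$ and $v_K\le(E+\epsilon)^2$.

\emph{Step 1: a conditional Gordon inequality.} Fix $j$. Write $\Delta=\x_j-\x_{j-1}$, $D=G_j-G_{j-1}$, $\delta=\tau_j-\tau_{j-1}$ and $d=\tau_js_j-\tau_{j-1}s_{j-1}$. Let $\e$ be the direction of $G_{j-1}\x_{j-1}$ (a fixed unit vector if this is zero), and let $P$ project onto $\e^\perp$. We claim that, for constants $\rho,\rho'\ge0$ and $b=(\tau_j\rho^2+\delta\rho'^2)^{1/2}$,
\begin{equation}\label{eq:gordon}
\frac1n\mE\big[\rho\|P(G_{j-1}\Delta+D\x_j)\|_2+\rho'\e^TD\Delta\big]\ge\rho\sqrt{\alpha d}-b\,\omega_j-o(1).
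\end{equation}

For a law $\mu$ on $[-2,2]$, Kantorovich duality says that its largest covariance with a standard normal $Z$ is $\inf_\phi(\int\phi\,d\mu+\mE\phi^*(Z))$. Here $\phi$ is continuous and $\phi^*(z)=\max_{|y|\le2}(zy-\phi(y))$. By compactness, one finite family $\mathcal N$ attains this within $\eta$ for all $\mu$.

Fix deterministic $\x'\in[-1,1]^n$, a unit vector $\e$, and $\phi_1,\dots,\phi_n\in\mathcal N$. For $\Delta\in[-2,2]^n$, let $N(\Delta)^2=\tau_{j-1}\|\Delta\|_2^2+\delta\|\x'+\Delta\|_2^2$ and
\[
H(\Delta)=\rho\|P(G_{j-1}\Delta+D(\x'+\Delta))\|_2+\rho'\e^TD\Delta-\rho\sqrt m\,N(\Delta)+b\sum_i\phi_i(\Delta_i).
\]
Apply Gordon's min-max comparison \cite{Gor} to $P[G_{j-1},D]$, which is independent of $D^T\e$. Up to $O(\sqrt n)$ in expectation, it replaces the first three terms by a linear form in $\Delta$ with i.i.d. normal coefficients of variance $b^2$. Therefore
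\[
\mE\min_\Delta H\ge-b\sum_i\mE\phi_i^*(Z)-O(\sqrt n).
\]
Let $F(G_{j-1})$ be the infimum of $\mE_DH(\Delta(D))$ over maps $\Delta(\cdot)$ with $\|\mE_D\Delta\Delta^T\|_{op}\le L_n^2$. Then $\mE F$ obeys the same lower bound, and $F$ is $\rho L_n$-Lipschitz. Hence $F\ge\mE F-\eta n$ except with probability $\exp(-\eta^2n^2/(2\rho^2L_n^2))$.

As $L_n^2=o(n)$, this survives a union bound over $\mathcal N^n$, an $\ell_\infty$ $\eta$-net of $\x'$, and an $\eta$-net of $\e$. Passing from the nets to all $\x'$ and $\e$ costs $O(\eta n)$ when $\|G_{j-1}\|_{op}=O(\sqrt n)$. We may thus use the actual $\x_{j-1}$ and $\e$, with $\phi_i$ chosen for the conditional law of $\Delta_i$.

The actual $\Delta$ is admissible in $F$ by the Poincar\'e inequality, since it is conditionally centered and $L_n$-Lipschitz in $D$. The same inequality gives $N(\Delta)/\sqrt n\to\sqrt d$ in $L^2$. The exceptional events contribute $o(n)$ by Cauchy-Schwarz. Taking expectations and letting $\eta\to0$ proves (\ref{eq:gordon}).

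\emph{Step 2: a recursion.} We have $G_j\x_j=G_{j-1}\x_{j-1}+G_{j-1}\Delta+D\x_j$, and both $\e^TG_{j-1}\Delta$ and $\e^TD\x_{j-1}$ have mean zero. Split $G_j\x_j/n$ along $\e^\perp$ and $\e$. Apply $y^2\ge2\rho y-\rho^2$ to the first part, and the same bound with $\rho'$ to the second. By (\ref{eq:gordon}),
\[
v_j\ge2\rho\sqrt{\alpha d}+2\rho'\sqrt{v_{j-1}}-\rho^2-\rho'^2-2b\,\omega_j.
\]
Let $\vartheta>0$ satisfy $\vartheta\tau_j<1$, and put $k=\vartheta/(1-\vartheta\tau_j)$. Use $2b\omega_j\le kb^2+\omega_j^2/k$ and maximize over $\rho,\rho'$. This gives $v_j+\omega_j^2/k\ge\alpha d/(1+k\tau_j)+v_{j-1}/(1+k\delta)$, that is,
\begin{equation}\label{eq:rec}
\Xi_j-\Xi_{j-1}\le\omega_j^2,\qquad\Xi_j\triangleq\alpha\vartheta\tau_js_j-\frac{\vartheta v_j}{1-\vartheta\tau_j}.
\end{equation}

\emph{Step 3: summation.} Let $W_j=\sum_{l\le j}\omega_l^2$. Let $\bar W$ be the least concave majorant of the points $(0,0)$, $(s_j,W_j)$ and $(1,W_K)$, and let $\bar w^2$ be its slope, with $\bar w\ge0$. For $\eta>0$, put $\Omega(s)=\int_0^s(\sqrt\alpha-\bar w-\eta)_+^2$. Its integrand is nondecreasing. We show by induction that $v_j\ge\tau_j\Omega(s_j)$ at the successive vertices of $\bar W$ on $[0,s_K]$, ending with $j=K$. Since $\tau_0=v_0=W_0=0$, the origin can play the role of $j=0$.

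Let $l<j$ be consecutive vertices, and let $\theta=(\bar w+\eta)/\sqrt\alpha$ between them. If $\theta\ge1$ or $\tau_j=0$, there is nothing to prove. Otherwise sum (\ref{eq:rec}) with $\vartheta=\theta/\tau_j$, and put $\theta'=\vartheta\tau_l\le\theta$. The induction hypothesis gives
\[
\alpha\theta s_j-\frac\theta{1-\theta}\frac{v_j}{\tau_j}\le\alpha\theta^2(s_j-s_l)+\alpha\theta's_l-\frac{\theta'}{1-\theta'}\Omega(s_l).
\]
Because $\Omega(s_l)\le\alpha(1-\theta)^2s_l$, the right side is nondecreasing in $\theta'\in[0,\theta]$. Setting $\theta'=\theta$ gives $v_j/\tau_j\ge\Omega(s_l)+\alpha(1-\theta)^2(s_j-s_l)=\Omega(s_j)$. At $j=K$, letting $\eta\to0$,
\begin{equation}\label{eq:wbar}
\|(\sqrt\alpha-\bar w)_+\|_2^2\le v_K+\alpha\epsilon.
\end{equation}

\emph{Step 4: a spin.} Let $s_j'=\min\{s:\bar W(s)=W_j\}\le s_j$. On $(s'_{j-1},s'_j)$ the function $\bar w$ is the constant $\omega_j/(s_j'-s_{j-1}')^{1/2}$, and it vanishes after $s'_K$. Build a Brownian motion whose normalized increment on this interval is $Z_j$, completed with independent randomness. Reveal $i$ at time $0$, and reveal $G_j$ and $Z_j$ at time $s'_j$. Then $\sigma=(\x_K)_i$ is a spin with $w_\sigma\to\bar w$ in $L^2$.

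For $s\in[s'_{j-1},s'_j)$ we have $\Gamma_\sigma(s)\ge s_{j-1}-o(1)\ge s-\epsilon-o(1)$. The last bound also holds for $s\ge s_K'$. Lemma \ref{lem:pair}(c) and (\ref{eq:wbar}) give, for every profile $c$,
\[
\psi(c)\le\big((E+\epsilon)^2+\alpha\epsilon\big)^{1/2}+\frac\epsilon2\int c.
\]
If $E$ is reachable, this holds for all $\epsilon>0$. So $\psi^*\le E$, and Theorem \ref{thm:dual} is proved.
\end{proof}

\section{Evaluating the gap}\label{sec:eval}

It remains to compare $\psi^\uparrow$ and $\psi^*$. For $c=c_\beta$ and $\beta\to\infty$, Lemma \ref{lem:max} gives the uniform bounds
\begin{equation}\label{eq:bounds}
A\ge\lambda\ge\OPT-o(1),\qquad\int c\le A(1)=\frac\alpha\lambda=O(1),\qquad\dot p\le\frac\alpha{\lambda^2}=O(1).
\end{equation}

\subsection{Small loads ($\alpha\le1.4$)}

\begin{theorem}\label{thm:gap}
If $\OPT^2>\alpha-\sqrt\alpha$, then $\ALG>\OPT$. This holds for all $0<\alpha\le1.4$. For each such $\alpha$ there is $\epsilon>0$ for which every stable algorithm has vanishing probability of satisfying (\ref{eq:reach}) with $E=\OPT$.
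\end{theorem}
\begin{proof}
We improve $c=c_\beta$ by raising it near $t=0$. By (\ref{eq:EC}) and $A(0)\ge\lambda$,
\[
0\le C(0,0)=\frac\alpha{A(0)}-\lambda\le\sqrt{\dot p(0)}\,\Big(\sqrt\alpha-\frac{\lambda^2}{\sqrt\alpha}\Big).
\]
By the hypothesis and (\ref{eq:bounds}), the bracket stays below a constant smaller than $1$. Also $\dot p(0)\ge1$, since $p$ is concave. So $\dot p(0)-C(0,0)^2\ge\eta$ for some $\eta>0$ and all large $\beta$.

All constants below are independent of $\beta$. On $[0,\frac12]$ we have $c\le2\int c=O(1)$, so $p(t)=\dot p(0)t+O(t^2)$. There $M$ solves $M_t+\frac12M_{xx}+cMM_x=0$ with $|M|\le1$. Interior parabolic estimates therefore bound $C$, $C_x$ and $C_{xx}$, and hence $C_t$, on $[0,\frac14]\times\mathbb R$. Thus $|M(t,x)|\le|x|\,(C(0,0)+O(t+|x|))$ on this set.

Let $\tilde c=c+1_{[0,t_0]}$ with $t_0\le\frac14$, and let $\tilde\Phi$ be its smoothed solution. Subtracting the two equations and applying the Feynman-Kac formula gives
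\[
\tilde\Phi(0,0)-\Phi(0,0)=\frac12\int_0^{t_0}\mE\,M(t,\tilde X_t)^2dt\le\frac12\int_0^{t_0}\big(C(0,0)^2t+O(t^{3/2})\big)dt.
\]
Here $\tilde X$ starts at $0$ and has the bounded drift $\frac12\tilde c(\Phi_x+\tilde\Phi_x)$. By (\ref{eq:sph}), $\varphi^{sph}$ increases by at least $\frac12\int_0^{t_0}p$. Hence
\[
\psi_\beta(\tilde c)\ge\psi_\beta(c_\beta)+\tfrac14\eta t_0^2-O(t_0^{5/2}).
\]
Fixing a small $t_0$ and letting $\beta\to\infty$ gives $\psi^*>\psi^\uparrow$.

For $\alpha\le1$ the hypothesis holds because $\OPT>0$. For $\alpha>1$, use (\ref{eq:first}) with $\upsilon=1-\alpha^{-1/2}$. Its left side is $\sum_{k\ge2}\alpha^{1-k/2}/(2k)$. This decreases in $\alpha$, and at $\alpha=1.4$ it equals $0.714\ldots>\log2$.
\end{proof}

The same first moment condition marks where exhaustive search beats the spectral test for negatively spiked Wishart matrices \cite{PWBM}.

\subsubsection{Numerical evaluations}

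For $\alpha=1$, the fourth level solution in \cite[Table 2]{Sto} is the profile with values $27.98$, $5.07$, $2.1306$ and breakpoints $0.0107$, $0.1282$. This profile is \emph{decreasing}. By Theorem \ref{thm:dual}, its value, reported as $0.3279$, is a lower bound on $\ALG(1)$. The second level profile is constant, so its value, reported as $0.3202$, is a lower bound on $\OPT(1)$. We have not recomputed these two numbers. The following bound is independent of them and of Theorem \ref{thm:dual}.

\begin{proposition}
$\OPT(1)<0.3272$.
\end{proposition}
\begin{proof}
Let $\upsilon=0.108$, and let $N$ count the $\x\in\{\pm1\}^n$ with $|\cE(\x)^2-\upsilon|\le1/n$. Each $\x$ is counted with probability $\exp(\frac n2(1-\upsilon+\log\upsilon)+o(n))$. For a pair with overlap $q$, use the Chernoff bound with parameter $\theta/(1-\theta)$. It shows that such pairs contribute at most $\exp(n(d_\theta-F_\theta(q))+o(n))$ to $\mE N^2/(\mE N)^2$, where
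\[
F_\theta(q)=\tfrac{1+q}2\log(1+q)+\tfrac{1-q}2\log(1-q)+\tfrac12\log(1-\theta^2q^2),\qquad d_\theta=\tfrac\upsilon{1-\theta}-1-\log\tfrac\upsilon{1-\theta}.
\]
The function $F_\theta$ is even, and
\[
F_\theta'(q)={\rm artanh}\,q-\frac{\theta^2q}{1-\theta^2q^2}=\sum_{k\ge1}\Big(\frac1{2k-1}-\theta^{2k}\Big)q^{2k-1}
\]
is positive near $0$ and near $1$. The coefficients change sign at most twice. By Descartes' rule, $F'_\theta$ has at most two zeros in $(0,1)$.
\begin{itemize}
\item For $\theta=0.892$ we have $d_\theta=0$, $F_\theta(0.83)>0.005$ and $F_\theta'(0.83)<0$. So $F_\theta\ge d_\theta$ on $[0,0.83]$.
\item For $\theta=0.84$ we have $d_\theta<0.0681$, $F_\theta(0.83)>0.0694$ and $F_\theta(0.95)>0.0698$. Also $F_\theta'(0.95)<0<F_\theta'(0.96)$, and $F'_\theta>-0.11$ between these points. So $F_\theta>d_\theta$ on $[0.83,1]$.
\end{itemize}
Therefore $\mE N^2\le e^{o(n)}(\mE N)^2$.

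We now improve each counted vector. By symmetry take $\x={\bf1}$, condition on $G\x$, and let $\e$ be its direction. Then $G^T\e=\cE(\x){\bf1}+{\bf g}$, where ${\bf g}$ is standard normal on ${\bf1}^\perp$ and independent of the part of $G$ orthogonal to $\e$. Flip the coordinates with ${\bf g}_i>2.9$. Let $f_0=0.001865\ldots$ and $f_1=0.005952\ldots$ be the normal tail and density at $2.9$. The squared energy of the new vector converges in probability to
\[
\big((1-2f_0)\sqrt\upsilon-2f_1\big)^2+4f_0(1-f_0)=0.10699\ldots
\]
Let $N'\le N$ count the vectors whose flipped version has squared energy at most $0.10703$. Then $\mE N'\sim\mE N$, so $N'>0$ with probability at least $(\mE N')^2/\mE N^2\ge e^{-o(n)}$. Since $\min_\x\cE(\x)$ is $n^{-1/2}$-Lipschitz in $G$, Gaussian concentration gives $\OPT^2\le0.10703<0.3272^2$.
\end{proof}

\subsection{Large loads ($\alpha\ge200$)}

\begin{theorem}\label{thm:nogap}
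Let $\alpha\ge200$. Then $\ALG=\OPT$. For every $\epsilon>0$, a bounded number of AMP iterations followed by rounding returns, with probability tending to one, a sign vector whose energy is at most $1+\epsilon$ times the minimum. Moreover, $c_\beta$ is strictly increasing on an interval $[0,t_*]$ with $t_*=1-O(1/\beta)$.
\end{theorem}

The main task is to exclude intervals on which $c_\beta$ is constant. For the SK model, Lopatto \cite{Lop} did this by showing that $\dot u=0$ implies $\ddot u>0$ on such an interval; see also \cite{Chen}. The variables below, the use of shape inequalities, and the decomposition into two covariances come from that work. Here the critical case is instead $\dot u<0$, which produces an extra term of the unfavorable sign. By Theorem \ref{thm:gap} this term cannot be overcome for all $\alpha$, so a quantitative bound on the covariances is needed.

\subsubsection{Shape relations}

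Let $c\le\beta$ be an ordered profile that equals $\mu>0$ near some $t\in(0,1)$. Primes denote $x$-derivatives. Write the density of $X_t$ as $e^{\mu\Phi-V}$, and set
\[
h=\mu C,\qquad z=-\frac{C'}{2C},\qquad J=z'-h.
\]
The functions $h,J,V$ are even, $z$ is odd, and $h'=-2zh$.

\begin{lemma}\label{lem:shape}
For $x\ge0$ one has $z\ge0$, $J\ge0$, $-2zJ\le J'\le zJ$, $V''\ge0$ and $V'''\le0$. The functions $z$ and $V'-x/t$ are bounded, together with all their $x$-derivatives.
\end{lemma}
\begin{proof}
By (\ref{eq:ito}), $C(t,x)=\mE[C(1,X_1)\exp\int_t^1cC\,|\,X_t=x]$. The flow of $X$ has bounded derivatives in $x$, and $C(1,x)=\beta\,{\rm sech}^2\beta x$. Differentiating shows $C>0$ and $|\partial_x^kC|\le K_{k,\beta}\,C$. This bounds $z$ and its derivatives. Girsanov's theorem gives
\[
e^{-V(x)}=\frac{e^{-x^2/2t}}{\sqrt{2\pi t}}\,\mE\Big[\exp\Big(-\int_{[0,t]}\Phi(r,B_r)\,dc(r)\Big)\Big|B_t=x\Big],
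\]
where $dc$ has mass $c(0)$ at $0$. This bounds $V'-x/t$ and its derivatives. It also shows that the derivatives of $V$ converge when $c$ is approximated by ordered step profiles equal to $\mu$ near $t$. So assume that $c$ is a step profile.

On each step, define $h,J,V$ using the value $\mu$ of $c$ on that step, and let $\cD=-\partial_t-\frac12\partial_x^2-(\mu M-2z)\partial_x$. From (\ref{eq:pde}), $\cD z=\cD(\mu M)=2hz$. Using $\cD g'=(\cD g)'-(h+2J)g'$, we get
\[
\cD J=-(h+2J)J,\qquad\cD J'=2zhJ-(2h+6J)J',\qquad\cD(zJ)=(h-2J)zJ-(h+J)J'.
\]
So $H_1=zJ-J'$ and $H_2=2zJ+J'$ satisfy
\[
\cD H_1=-(h+5J)H_1+3zJ^2,\qquad\cD H_2=-(4h+8J)H_2+12(h+J)zJ.
\]
All coefficients are bounded, and $z,H_1,H_2$ vanish at $x=0$. Going backwards in time, the maximum principle preserves first $z,J\ge0$ and then $H_1,H_2\ge0$ on $x\ge0$. At $t=1$ with $\mu=\beta$, we have $z=\beta\tanh\beta x$ and $J=0$. Lowering $\mu$ by $\delta$ adds $\delta C$ to $J$ and $3\delta zC$ to $H_1$, and leaves $z$ and $H_2$ unchanged. This proves the claims on $z$ and $J$.

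The function $V$ is quadratic on the first step. A jump of $c$ by $\delta$ adds $\delta\Phi$ to it, and $\Phi''>0$ and $\Phi'''=-2zC\le0$ on $x\ge0$. Within a step, $e^{-V}$ solves the heat equation. This preserves log-concavity and gives
\[
\partial_tV'''=\tfrac12(V''')''-V'(V''')'-3V''V'''.
\]
The maximum principle on $x\ge0$ then preserves $V'''\le0$.
\end{proof}

\subsubsection{The crossing inequality}

\begin{lemma}\label{lem:cross}
In the setting above, let $\alpha\ge200$. If $\frac d{dt}u^{-1/2}=\mu/\sqrt\alpha$ at $t$, then $\frac{d^2}{dt^2}u^{-1/2}<0$ at $t$.
\end{lemma}
\begin{proof}
Let $\la\cdot\ra$ and $\Cov$ refer to the probability density $\varrho\propto C^2e^{\mu\Phi-V}$ on $[0,\infty)$. Set
\begin{gather*}
N=V'+z-\mu M,\qquad Y=z^2+h,\qquad F=2z^2-h=3z^2-Y,\\
\zeta=\la z^2\ra>0,\qquad\theta=-\la F\ra,\qquad S=\theta+\la J\ra.
\end{gather*}
Then $N(0)=0$, $N'=V''+J\ge0$, $Y'=2zJ$ and $\la h\ra=2\zeta+\theta$.

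It\^o's formula, with (\ref{eq:ito}) and $dC'=-3\mu CC'dt+C''dB$, gives
\[
\dot u=\mE[C'^2-2\mu C^3],\qquad\ddot u=\mE[C''^2-12\mu CC'^2+6\mu^2C^4].
\]
As $C''=2C(F-J)$, this means
\begin{equation}\label{eq:udd}
\dot u/u=-2\theta,\qquad\ddot u/u=\la4(F-J)^2-48hz^2+6h^2\ra.
\end{equation}
We must show that $Q\triangleq\ddot u/u-6\theta^2>0$.

The hypothesis says that $\sqrt\alpha\,\theta=\mu\sqrt u=(\mE h^2)^{1/2}$. By H\"older's inequality this is at most $\mE h^3/\mE h^2=2\zeta+\theta$. Hence
\begin{equation}\label{eq:theta}
0<\frac\theta\zeta\le\frac2{\sqrt\alpha-1}<0.153.
\end{equation}
Since $-\varrho'/\varrho=3z+N$, integration by parts gives, for odd $g$ of polynomial growth,
\begin{equation}\label{eq:ibp}
\la g'\ra=\la g\,(3z+N)\ra.
\end{equation}
With $g=z$ this yields $S=\zeta+\la zN\ra\ge\zeta$.

\emph{First estimate.} We have $\la F-J\ra=-S$. Also $\la hz^2\ra\le\la h\ra\zeta$, since $h$ decreases and $z$ increases. Jensen's inequality in (\ref{eq:udd}) gives
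\begin{equation}\label{eq:Q1}
Q\ge4S^2-72\zeta^2-24\zeta\theta.
\end{equation}

\emph{Second estimate.} For even $g$, apply (\ref{eq:ibp}) to $gN$ and to $g'-3zg$. This gives
\[
\la g(N^2-N')\ra=\la g''-6zg'+(9z^2-3z')g\ra.
\]
Take $g=F$, for which $F'=z(6h+4J)$ and $F''=6h^2+10hJ+4J^2-12z^2h+4zJ'$. Comparing with (\ref{eq:udd}),
\[
\ddot u/u=\la F\,(N^2-V''-Y+4J)\ra+4\la z(zJ-J')\ra.
\]
Taking $g=1$ gives $\la N^2-V''-Y+4J\ra=2\la J\ra-4\theta$. Put $R=Y-2J$, so that $R'=2(zJ-J')\ge0$. By (\ref{eq:ibp}), $\la zR'\ra=\Cov(R,\,3z^2+zN-z')$. These identities combine to
\begin{equation}\label{eq:Qcov}
Q=\Cov(F,\,N^2-V''+Y)+2\,\Cov(R,\,z^2+zN-J)-2\theta S.
\end{equation}
The second covariance is nonnegative. Indeed $J'\le zJ\le2zz'$, so both of its arguments are nondecreasing.

For the first covariance, let $j=J/z'\in[0,1]$ and $j_0=j(0)$. Since $(J/h)'=(J'+2zJ)/h\ge0$, we have $j\ge j_0$. Hence $N'\ge j_0z'$ and $N\ge j_0z$. Suppose that $z^2$ increases by $d$ between two points. Then $Y$ increases by $\hat\jmath\,d$ for some $\hat\jmath\in[j_0,1]$, and $F$ increases by $(3-\hat\jmath)d$. Also $N^2-V''$ increases by at least $j_0^2d$. Since
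\[
(3-\hat\jmath)(\hat\jmath+j_0^2)\ge j_0(3-j_0)+2j_0^2\ge3j_0,
\]
the first covariance is at least $3j_0{\rm Var}(z^2)$.

Under $\la\cdot\ra$, the variable $z$ has density $\varrho/z'$. This is nonincreasing, because $z''=J'-2zh\ge-2zz'$ implies $(\log(\varrho/z'))'\le-z-N$. So the law of $z$ is a mixture of uniform laws on intervals starting at $0$. Therefore $\la z^4\ra\ge\frac95\zeta^2$, and (\ref{eq:Qcov}) gives
\begin{equation}\label{eq:Q2}
Q\ge\tfrac{12}5\,j_0\zeta^2-2\theta S.
\end{equation}

\emph{Combining the estimates.} Suppose $Q\le0$, and write $\bar S=S/\zeta$ and $\bar\theta=\theta/\zeta$. By (\ref{eq:theta}) and (\ref{eq:Q1}), $1\le\bar S\le4.35$. Let $y=(\la Y\ra-Y(0))/\zeta$. It lies in $[0,1]$, since $0\le Y'\le(z^2)'$. We have $h(0)=(3+\bar\theta-y)\zeta$. The inequality $R(0)\le\la R\ra$ gives $J(0)\ge(\bar S-\bar\theta-y/2)\zeta$. Thus
\[
j_0\ge\frac{\bar S-\bar\theta-y/2}{\bar S+3-3y/2}\ge0.13\,\bar S.
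\]
To check the last step, note that $\bar S-0.153-y/2-0.13\bar S(\bar S+3-3y/2)$ is concave in $\bar S$ and affine in $y$. At the corners $(1,0)$, $(1,1)$, $(4.35,0)$, $(4.35,1)$ it exceeds $0.32$, $0.02$, $0.04$, $0.38$, respectively. Now (\ref{eq:Q2}) gives $Q\ge(0.312-0.306)\bar S\zeta^2>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nogap}]
Let $c=c_\beta$ and $t_*=\max{\rm supp}\,\nu$. Suppose that $(t_1,t_2)$ is a component of $(0,t_*)\setminus{\rm supp}\,\nu$, and let $\mu$ be the value of $c$ on it. Since $\Gamma=p$ at both ends, $\int_{t_1}^{t_2}(u-\dot p)=0$.

If $\mu=0$, then $\dot p$ is constant there and $\dot u=\mE C'^2>0$. So $u(t_2)>\dot p(t_2)$, contrary to Lemma \ref{lem:max}.

If $\mu>0$, both ends lie in ${\rm supp}\,\nu$. The function $u^{-1/2}-\dot p^{-1/2}=u^{-1/2}-A/\sqrt\alpha$ is then nonnegative at the ends and nonpositive somewhere inside. So it has an interior minimum. As $A$ is affine with slope $\mu$, this contradicts Lemma \ref{lem:cross}.

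Hence ${\rm supp}\,\nu=[0,t_*]$, and $\Gamma=p$ on this interval. Since $c=\beta$ after $t_*$, (\ref{eq:bounds}) shows that $t_*$ and $s_*=p(t_*)$ are both $1-O(1/\beta)$. After $t_*$, both $p$ and $\Gamma$ lie in $[s_*,1]$. So $\int c(p-\Gamma)=O(1/\beta)$, and (\ref{eq:EC}) gives $\lambda\to\psi^\uparrow$.

View $\sigma=M(1,X_1)$ as a spin in the time $s=p(t)$, with the Brownian motion $\int_0^t\dot p^{1/2}dB$. For $s\le s_*$, (\ref{eq:ito}) and (\ref{eq:EC}) give
\[
\Gamma_\sigma(s)=s,\qquad w_\sigma(s)=\frac{\mE C}{\sqrt{\dot p}}=\sqrt\alpha-\frac\lambda{\sqrt{\dot p}}.
\]
Therefore $\int_0^{s_*}(\sqrt\alpha-w_\sigma)^2ds=\lambda^2t_*$. Also $\int_{s_*}^1w_\sigma^2\le1-s_*$, and $\Gamma_\sigma(s)\ge s-(1-s_*)$ for all $s$. Lemma \ref{lem:pair}(c) now gives $\psi(\tilde c)\le\lambda+o(1)$ for every fixed profile $\tilde c$, ordered or not. Letting $\beta\to\infty$ yields $\psi^*=\psi^\uparrow$. Theorem \ref{thm:dual}, rounding, and $\OPT>0$ complete the proof.
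\end{proof}

\section{Conclusion}

The lifted dual of the negative Hopfield model describes two quantities. With ordered parameters it gives the ground state energy, and without the ordering it gives the threshold of stable algorithms. We proved that they differ for $\alpha\le1.4$ and coincide for $\alpha\ge200$. In the square case, the agreement between the algorithm of \cite{StoClup} and the lifted values is therefore agreement with the algorithmic threshold. The ground state lies strictly lower.

The hardness statement concerns stable algorithms and is not a lower bound for all polynomial time algorithms. We also have not shown that a single critical load separates the two regimes, and the constant $200$ is not optimized. The parameters reported in \cite{Sto} for $\alpha=3.5$ are ordered, which suggests that the gap closes between $1.4$ and $3.5$. Locating that point remains open.

\end{document}
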